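# Saddle Point Attraction in the Majorize-Minimize Subspace Approach with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract** Majorize-minimize (MM) subspace algorithms converge to critical points of non-convex Kurdyka-Łojasiewicz functions. We ask whether they avoid strict saddle points from almost every initial point, as gradient descent does, and we show that memory destroys this property. Take a generic saddle point of a smooth function on $\mathbb{R}^N$ and any memory length between $1$ and $N-2$. After an arbitrarily small change of the descent lemma majorant, the MM memory gradient algorithm converges to that saddle point from an open set. With the same majorant, the gradient subspace and the full space both avoid all strict saddle points almost surely. With one memory direction, the majorant can be taken analytic when the saddle point has even index, and constant under an open spectral condition. With several blocks, attraction occurs even for exact subspace minimization and nearly perfectly conditioned blocks, and it survives all small perturbations of the problem.

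**Keywords** Majorization-minimization, memory gradient, block alternating method, strict saddle point, non-convex optimization, feedback stabilization.

## 1 Introduction

We study the problem

$$\text{minimize}_{x\in\mathbb{R}^N}\ F(x), \tag{1}$$

where $F$ is smooth and non-convex. A *strict saddle point* of $F$ is a critical point at which the Hessian has a negative eigenvalue.

An MM subspace algorithm minimizes, at each iteration, a quadratic majorant of $F$ over a few directions [1]. The usual directions are the gradient and the last $m$ steps [2,3]. The case $m=1$ is the MM memory gradient (3MG) algorithm, a nonlinear conjugate gradient method with closed-form coefficients that is widely used in image restoration [1,4,5]. Under the Kurdyka-Łojasiewicz inequality, its iterates converge to a critical point [4]. Chouzenoux and Fest [6] extended this theorem to the block alternating version, called B2MS. These results do not say whether the limit is a minimizer.

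For many other methods, random initialization rules out strict saddle points. This is known for gradient and cyclic block coordinate descent [7], the heavy-ball method [8], randomized coordinate descent [9], gradient descent with prescribed varying steps [10], and a stabilized Armijo search [11]. In all these cases the coefficients of the method are prescribed or eventually constant. The exception recorded in [11, Remark 6] is global in nature: one step collapses an open set onto a saddle point which is still locally unstable. To our knowledge, the question has not been settled for MM subspace methods, whose coefficients keep reacting to the iterates.

We answer it negatively, in three forms.

1. *Every generic saddle point can attract, for every memory length $1\le m\le N-2$* (Theorem 1). The majorant matrix is arbitrarily close to $\nu I$, for which the algorithm is plain gradient descent. With the same majorant, the subspaces of dimension $1$ and $N$ avoid saddle points, so memory is the cause.
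2. *The majorant can be very regular* (Theorem 2). For 3MG, it can be real analytic at every generic saddle point of even index. It can be constant for an open class of saddle points in each dimension $N\ge4$.
3. *With blocks, no tuning is needed* (Theorem 3). B2MS is attracted by a saddle point on an open set of problems, which includes problems where the majorants are exact.

The first two results come from one observation. Along a gradient trajectory that enters a saddle point on a curved path, successive steps are almost parallel. A small displacement then tilts their span considerably, and the subspace step turns this tilt into a linear feedback whose gain is set by the majorant. We design that feedback with ideas from control theory, namely pole assignment [12] and periodic output feedback [13]. The curved path is computed as in the parameterization method [14]. Everything we need from these works is proved below.

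Section 2 describes the algorithm and our assumptions. Section 3 contains three lemmas. Section 4 proves the main results, and Section 5 concludes.

## 2 MM subspace algorithm with memory

### 2.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm, and $I$ for the identity. For a symmetric positive definite (SPD) matrix $A$, we set $\|s\|_A^2=\langle s,As\rangle$. A superscript $(\mathcal S)$ denotes restriction to a block $\mathcal S$ of coordinates. The *index* of a critical point is the number of negative eigenvalues of its Hessian.

A point $x^*$ *attracts* an algorithm if $x_k\to x^*$ for all $x_0$ in an open set whose closure contains $x^*$.

### 2.2 Memory gradient scheme

The coordinates are partitioned into blocks. A *majorant* assigns to each block $\mathcal S$ and each point $x$ an SPD matrix $A^{(\mathcal S)}(x)$ such that

$$F(x+s)\le F(x)+\langle\nabla F(x),s\rangle+\tfrac12\|s^{(\mathcal S)}\|^2_{A^{(\mathcal S)}(x)} \tag{2}$$

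for every $s$ supported in $\mathcal S$. At iteration $k$, B2MS selects a block $\mathcal S_k$ and sets $g_k=\nabla F^{(\mathcal S_k)}(x_k)$ and $A_k=A^{(\mathcal S_k)}(x_k)$. It then adds to that block the step

$$s_k=\underset{s\in W_k}{\arg\min}\ \langle g_k,s\rangle+\tfrac12\|s\|_{A_k}^2. \tag{3}$$

With *memory $m$*, the subspace $W_k$ is spanned by $g_k$ and the last $m$ steps made in the block, or all of them if there are fewer than $m$. The only initial datum is therefore $x_0$. The choice $m=0$ gives the gradient subspace. Taking the whole space for $W_k$ gives the half-quadratic algorithm.

Since $g_k\in W_k$, the optimality condition for (3) reads

$$s_k=-g_k+\epsilon_k,\qquad \epsilon_k\in W_k,\qquad A_k\epsilon_k-(A_k-I)g_k\perp W_k. \tag{4}$$

Except in Section 4.4 there is a single block, and we write $A(x)$. If $\nabla F$ is $B$-Lipschitz, any $A(x)\succeq BI$ satisfies (2), by the descent lemma.

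### 2.3 Assumptions

**Assumption 1.** *We have $1\le m\le N-2$. The function $F$ is $\mathcal C^{m+2}$ with $B$-Lipschitz gradient, and $\nu>B$. The point $x^*$ is a strict saddle point whose Hessian has a positive eigenvalue.*

Dividing $F$ and $A$ by $\nu$ leaves the iterates unchanged. In the definitions and proofs we do so, and we place $x^*$ at the origin.

Let $n=N-1$ and $H=\nabla^2F(0)$. Let $e_0,\dots,e_n$ be orthonormal eigenvectors of $H$, with eigenvalues $\lambda_0,\dots,\lambda_n$, where $\lambda_0$ is any chosen positive eigenvalue. Put

$$M=I-H,\qquad \mu_j=1-\lambda_j\in\,]0,2[,\qquad r=\mu_0\in\,]0,1[,\qquad \rho=r^{m+1}.$$

**Assumption 2.** *The numbers $\mu_1,\dots,\mu_n$ are distinct, and none belongs to $\{1,r,\dots,r^{m+1}\}$.*

There is then a unique polynomial curve $X(t)=\sum_{i=1}^{m+1}t^iv_i$ with $v_1=e_0$ and

$$X(t)-\nabla F(X(t))=X(rt)+o(t^{m+1}). \tag{5}$$

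Indeed, the terms of order $i\ge2$ in (5) give

$$(M-r^iI)v_i=\tfrac1{i!}\,D^i\nabla F(0)[e_0,\dots,e_0]+R_i, \tag{6}$$

where $R_i$ is a polynomial in $v_1,\dots,v_{i-1}$ and the derivatives of $F$ at $0$ of order at most $i$.

Let $U=\operatorname{span}(v_1,\dots,v_m)$ and $V=U+\mathbb Rv_{m+1}$. Let $\Pi$ be the orthogonal projector onto $U^\perp$, and set

$$v=\Pi v_{m+1},\qquad P=M^{m+1},\qquad C=\prod_{i=0}^m(M-r^iI).$$

**Assumption 3.**
*(i) $\dim V=m+1$, and $\langle v,e_j\rangle\ne0$ for $j=1,\dots,n$.*
*(ii) $V$ contains none of the vectors $e_1,\dots,e_n,\ CP^{-1}v$.*

Assumption 2 is a non-resonance condition. Assumption 3 will ensure that the feedback can act on, and detect, every eigendirection. Both hold generically, by Lemma 1.

## 3 Technical lemmas

**Lemma 1** *(i) For fixed $\nu$, Assumptions 2-3 hold for Lebesgue-almost every value of the derivatives of orders $2,\dots,m+2$ at $x^*$ compatible with Assumption 1.*

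*(ii) Let $m=1$. Assumptions 2-3 hold for all but finitely many $\nu>B$ if*

$$\lambda_0,\dots,\lambda_n\text{ are distinct and nonzero},\qquad D^3F(x^*)[e_0,e_0,e_j]\neq0\quad(1\le j\le n). \tag{7}$$

*Proof.* (i) Outside a null set of Hessians, Assumption 2 holds and the eigenvalues $\prod_{i=0}^m(1-r^i/\mu_j)$ of $CP^{-1}$ differ for $j=1$ and $j=2$. Fix such a Hessian. By (6), the map from the higher derivatives to $(v_2,\dots,v_{m+1})$ is polynomial and onto. Assumption 3 fails on an algebraic set of such tuples, so it suffices to exhibit one tuple where it holds.

Take $v_{m+1}=v=e_1+\dots+e_n$. None of the vectors in Assumption 3(ii) lies in $\operatorname{span}(e_0,v)$. Hence some hyperplane contains $e_0$ and $v$ but none of them. Choose in it a subspace $V\ni e_0,v$ of dimension $m+1$, and complete $e_0$ to a basis $v_1,\dots,v_m$ of $V\cap v^\perp$.

(ii) Each equality $\mu_j=r^2$ holds for at most one $\nu$. For the other values, (6) gives $(\mu_j-r^2)\langle v,e_j\rangle=\frac12D^3F(0)[e_0,e_0,e_j]\ne0$. Since $n\ge2$, no $e_j$ with $j\ge1$ lies in $V$. Finally, $CP^{-1}v\in V$ forces $1/\mu_1+1/\mu_2=1+1/r$. The two sides are rational functions of $\nu$ with different poles, so they agree only finitely often. □

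**Lemma 2** *Let $(\Psi_k)_{k\in\mathbb N}$ be a $T$-periodic sequence of $\mathcal C^1$ maps defined near $0\in\mathbb R^d$, with $\Psi_k(0)=0$. Suppose that all solutions of $Y_{k+1}=D\Psi_k(0)Y_k$ tend to zero. Then, for every neighborhood $\mathcal U$ of $0$, there is $\delta>0$ such that every finite or infinite sequence satisfying*

$$\|Y_0\|\le\delta,\qquad \|Y_{k+1}-\Psi_k(Y_k)\|\le\delta$$

*stays in $\mathcal U$.*

*Proof.* The Jacobian at $0$ of $\Psi=\Psi_{T-1}\circ\dots\circ\Psi_0$ has spectral radius less than one. In a suitable norm, $|\Psi(Y)|\le\gamma|Y|$ near $0$, with $\gamma<1$. The maps are Lipschitz near $0$. So there is $K$ such that, for small $a$ and $\delta\le a$, the bound $|Y_{iT}|\le a$ implies

$$|Y_{iT+j}|\le Ka\quad(0\le j\le T),\qquad |Y_{(i+1)T}|\le\gamma a+K\delta.$$

Choose $a$ so that the ball of radius $Ka$ lies in $\mathcal U$. Then choose $\delta$ so that $|Y_0|\le a$ and $K\delta\le(1-\gamma)a$, and use induction on $i$. □

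**Lemma 3** *Under Assumptions 1-3, some finite composition of maps*

$$\xi\in e_0^\perp\ \longmapsto\ P\xi+\langle h,C\xi\rangle v,\qquad h\in V^\perp, \tag{8}$$

*is the zero map.*

*Proof.* It suffices to steer each single vector to zero. By linearity, we can then annihilate $e_1$, next the current image of $e_2$, and so on.

Let $Z=\{\xi\in e_0^\perp: C\xi\in V\}$. Any $\xi$ can be sent to $P\xi$. Any $\xi\notin Z$ can be sent to every point of $P\xi+\mathbb Rv$. By Assumptions 2 and 3(ii), $Z$ contains neither $P^{-1}v$ nor any $e_j$.

On $e_0^\perp$, the eigenvalues of $P$ are positive and distinct. By Assumption 3(i) and the Vandermonde determinant, each $\xi\in e_0^\perp$ has a unique expansion $\xi=\sum_{i=1}^n\theta_iP^{-i}v$. Define

$$\xi^{(j)}=\sum_{i>j}\theta_iP^{j-i}v,\qquad 0\le j\le n.$$

Then $\xi^{(0)}=\xi$, $\xi^{(j+1)}\in P\xi^{(j)}+\mathbb Rv$ and $\xi^{(n)}=0$. Thus $\xi$ can be steered to zero if it lies in none of the subspaces $Z_j=\{\xi:\xi^{(j)}\in Z\}$, $j<n$. Each $Z_j$ is proper, because it does not contain $P^{-j-1}v$.

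Now let $\xi\ne0$ be arbitrary. The span of the vectors $P^k\xi$ contains an eigenvector $e_j$, so some $P^k\xi$ lies outside $Z$. From there, one step reaches a vector $\xi'$ whose $n$ coordinates are all nonzero. For any nonzero linear form $\varphi$ on $e_0^\perp$, the sequence $\varphi(P^k\xi')$ is a nontrivial combination of distinct positive geometric sequences. It is therefore nonzero for large $k$. Hence $P^k\xi'$ eventually lies outside every $Z_j$. □

Lemma 2 is the classical stability of an attracting fixed point under persistent perturbations. Lemma 3 is a finite-time form of periodic output feedback, in the spirit of [13].

## 4 Asymptotic behaviour near a saddle point

We first reduce the single-block algorithm to a linear recursion. We then stabilize this recursion, with periodic gains and with constant gains. Finally we treat several blocks.

### 4.1 Reduction to a linear recursion

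Define $L_0,\dots,L_m$ by

$$L(\theta)=\sum_{j=0}^mL_j\theta^j=\frac1{1-\rho}\prod_{i=1}^m\frac{1-r^i\theta}{1-r^i/\rho}. \tag{9}$$

Throughout, $u=\langle e_0,x\rangle$.

**Proposition 1.** *Let Assumptions 1-3 hold. Let $E$ be an SPD matrix equal to the identity on $U$, and let $(h_k)$ be a $T$-periodic sequence in $V^\perp$. Set*

$$\ell=\frac{(E-I)v}{\|v\|_E^2},\qquad c_k=\frac{\|v\|_E^2}{\lambda_0}\big(h_k-(1-\rho)\ell\big). \tag{10}$$

*Suppose that, as $x\to0$ with $u>0$ and $|\log_ru-k|\le1/3$ for an integer $k$,*

$$A(x)=E+u^m\big(e_0c_k^\top+c_ke_0^\top\big)+o(u^m). \tag{11}$$

*Suppose also that every solution in $e_0^\perp$ of*

$$\xi_{k+1}=M\xi_k+\Big(\Big\langle h_k,H\sum_{j=0}^mL_j\xi_{k-j}\Big\rangle+\langle\ell,H\xi_k\rangle\Big)v, \tag{12}$$

*started at any time, is $o(\rho^k)$. Then $x^*$ attracts the scheme (3) with memory $m$.*

*Proof.* **Step 1: coordinates.** Let

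$$G(t)=X(t)-X(rt)=\sum_{i=1}^{m+1}(1-r^i)t^iv_i.$$

Since $\langle e_0,X(t)\rangle=t+O(t^2)$, every $x$ near $0$ with $u>0$ has a unique expression

$$x=X(t)+t^{m+1}z,\qquad t>0\text{ small},\quad z\in e_0^\perp. \tag{13}$$

Let $(t,z)=(t_k,z_k)$ be the coordinates of $x_k$, with $k\ge m$. Define $p_1,\dots,p_m$ by

$$-s_{k-j}=G(r^{-j}t)+t^{m+1}p_j, \tag{14}$$

and call $Y_k=(z,p_1,\dots,p_m)$ the state. Below, $o(\cdot)$ and $O(\cdot)$ refer to $t\to0$, uniformly for $Y_k$ in a fixed small ball $\mathcal U$ around $0$. By (5),

$$g_k=G(t)+t^{m+1}\big(p_0+o(1)\big),\qquad p_0:=Hz. \tag{15}$$

**Step 2: one iteration.** Suppose that $Y_k\in\mathcal U$ and that $\log_ru$ is within $1/3$ of an integer congruent to $k$ modulo $T$.

Combine the vectors (15) and (14) with weights $L_0,\dots,L_m$. We have $L(r^{-i})=0$ for $1\le i\le m$, and $L(1/\rho)=1/(1-\rho)$. The combination is therefore

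$$t^{m+1}\Big(v_{m+1}+\sum_{j=0}^mL_jp_j+o(1)\Big).$$

The other Lagrange polynomials for the nodes $r^{-1},\dots,r^{-m-1}$ give, in the same way, nonzero multiples of $v_i+O(t)$ for $i\le m$. Hence $W_k$ has a basis within $o(1)$ of $(v_1,\dots,v_m,d)$, where

$$d=v+\Pi\sum_{j=0}^mL_jp_j.$$

We take $\mathcal U$ so small that $\|d\|\ge\|v\|/2$.

Note that $E-I=\Pi(E-I)\Pi$ and $c_k\in U^\perp$. From (10), (11) and (15),

$$\begin{aligned}(A_k-I)g_k&=t^{m+1}\big((E-I)((1-\rho)v+Hz)+\lambda_0c_k+o(1)\big)\\&=t^{m+1}\big(\|v\|_E^2h_k+(E-I)Hz+o(1)\big).\end{aligned} \tag{16}$$

The leading vector in (16) belongs to $U^\perp$, and $A_k\to E$. Solving (4) in the above basis gives $\epsilon_k=t^{m+1}(w+o(1))$, with

$$w=\frac{\big\langle d,\ \|v\|_E^2h_k+(E-I)Hz\big\rangle}{\|d\|_E^2}\,d. \tag{17}$$

Consequently

$$x_{k+1}=X(rt)+t^{m+1}\big(Mz+w+o(1)\big).$$

As $Mz+w\perp e_0$, we obtain

$$t_{k+1}=rt_k+o(t_k^{m+1}),\qquad Y_{k+1}=\Psi_k(Y_k)+o(1), \tag{18}$$

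where

$$\Psi_k(z,p_1,\dots,p_m)=\rho^{-1}\big(Mz+w,\ Hz-w,\ p_1,\dots,p_{m-1}\big).$$

**Step 3: linearization.** The maps $\Psi_k$ are smooth on $\mathcal U$ and $T$-periodic in $k$. They fix $0$ because $h_k\perp v$. The linear part of (17) is

$$w=\Big(\Big\langle h_k,\sum_{j=0}^mL_jp_j\Big\rangle+\langle\ell,Hz\rangle\Big)v.$$

Consider a solution of the linearized system. After $m$ steps, its components at time $k$ satisfy $p_j=\rho^{-j}(Hz_{k-j}-w_{k-j})$ for $j\ge1$. Each $w_{k-j}$ is parallel to $v$, hence orthogonal to $h_k$. So $\xi_k=\rho^kz_k$ solves (12), and $z_k\to0$ by hypothesis. Then $w_k=\rho z_{k+1}-Mz_k$ and all the $p_j$ tend to zero as well. Lemma 2 therefore applies to $(\Psi_k)_{k\ge m}$.

**Step 4: initialization and conclusion.** Take $x_0$ of the form (13), with $\|z_0\|<\delta_0$ and $|\log_rt_0-k_0|<1/6$, where $k_0$ is a large multiple of $T$. These points form an open set with $0$ in its closure.

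For $k<m$, interpolation at $k+1$ nodes shows that $W_k$ has a basis within $o(1)$ of $(v_1,\dots,v_{k+1})$. These vectors lie in $U$. By (16), the relations (18) then hold with $w=0$, for those components of the state that already exist. Thus $Y_m=O(\delta_0)+o(1)$, which is as small as Lemma 2 requires.

We conclude by induction on $k$. As long as the hypotheses of Step 2 hold, the first relation in (18) shows that $t_k$ decreases geometrically. It also shows that $\log(t_k/(r^kt_0))=o(1)$, uniformly in $k$. So the condition on $\log_ru$ persists. The second relation in (18) and Lemma 2 keep the state in $\mathcal U$. Hence $t_k\to0$ with $z_k$ bounded, and $x_k\to0$. □

### 4.2 Attraction for every memory length

**Theorem 1** *Let Assumptions 1-3 hold, and let $\varepsilon>0$. There is a majorant $A$, of class $\mathcal C^{m-1}$ with Lipschitz derivatives up to order $m-1$, such that*

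$$\|A-\nu I\|_{\mathcal C^{m-1}}\le\varepsilon,\qquad A(x)=\nu I\ \text{ if }x=x^*\text{ or }\|x-x^*\|\ge\varepsilon,$$

*and the following holds.*

*(i) The saddle point $x^*$ attracts the scheme (3) with memory $m$.*

*(ii) For $W_k=\mathbb Rg_k$, and for $W_k=\mathbb R^N$, the initial points from which (3) converges to a strict saddle point of $F$ form a Lebesgue null set.*

*Proof.* (i) Take $E=I$, so that $\ell=0$. Group the iterations into rounds of length $m+1$. In each round, use the gain $0$ for the first $m$ iterations and a gain $h\in V^\perp$ for the last. By (9),

$$H\sum_{j=0}^mL_jM^{m-j}=-L_0C,\qquad L_0\ne0.$$

So a round of (12) sends its starting value $\xi$ to $P\xi-L_0\langle h,C\xi\rangle v$, whatever the earlier values were. These are the maps (8). Repeating periodically the composition given by Lemma 3, we get gains $(h_k)$ for which every solution of (12) is eventually zero.

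Define $c_k$ by (10). Let $c:\mathbb R\to\mathbb R^N$ be smooth, periodic, and equal to $c_k$ on $[k-\frac13,k+\frac13]$. Let $\chi$ be smooth, equal to $1$ near $0$, and supported in the unit ball. Put $A(x)=I$ if $u\le0$, and otherwise

$$A(x)=I+\chi(x/\delta)\,u^m\big(e_0\,c(\log_ru)^\top+c(\log_ru)\,e_0^\top\big). \tag{19}$$

For $u\ne0$, the derivatives of $A-I$ of order $i\le m$ are $O(\delta^{m-i})$. Those of order less than $m$ tend to zero as $u\to0$. For small $\delta$, this gives the stated regularity and bounds. It also gives (2), because the normalized Lipschitz constant $B/\nu$ is less than one. Proposition 1 now proves (i).

(ii) In both cases the iteration map is

$$\Phi(x)=x-\nabla F(x)+\phi\big(A(x),\nabla F(x)\big),$$

where $\phi(A,g)$ is $(1-\|g\|^2/\|g\|_A^2)g$ or $(I-A^{-1})g$. The function $\phi$ is homogeneous of degree one in $g$, smooth for $g\ne0$, and zero for $A=I$. Hence $\partial_g\phi=O(\|A-I\|)$ and $\partial_A\phi=O(\|g\|)$.

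The Lipschitz constant of (19) is bounded as $\delta\to0$. So the last term of $\Phi$ has Lipschitz constant $O(\tau)$ on the ball of radius $\tau\le\delta$, and it vanishes outside the ball of radius $\delta$. For small $\delta$, the map $\Phi$ is the identity plus a strict contraction, hence bi-Lipschitz. Moreover, $0$ is the only critical point in the closed ball of radius $\delta$.

We finish along the lines of [7]. Let $x^\dagger$ be any strict saddle point. Split vectors as $e=e^++e^-$, where $e^+$ lies in the sum of the negative eigenspaces of $\nabla^2F(x^\dagger)$ and $e^-$ is orthogonal to it. The matrix $I-\nabla^2F(x^\dagger)$ expands $e^+$ by a factor at least $1+\lambda$, for some $\lambda>0$, and does not expand $e^-$. On a small closed ball around $x^\dagger$, the map $\Phi$ differs from its affine approximation by a $(\lambda/4)$-Lipschitz map.

Let $e_k$ be the difference of two orbits that stay in this ball. If $\|e_k^+\|\ge\|e_k^-\|$, then

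$$\|e_{k+1}^+\|\ge(1+\lambda/2)\|e_k^+\|\ge\|e_{k+1}^-\|.$$

Since $(e_k)$ is bounded, $e_0^-=0$ forces $e_0=0$. The closed set of points whose orbits stay in the ball thus meets each line parallel to a negative eigenvector at most once. It is null by Fubini's theorem. The interiors of countably many such balls cover all strict saddle points, and $\Phi^{-1}$ preserves null sets. This proves (ii). □

Theorem 1 places no restriction on the index or on the size of the negative eigenvalues. Longer memory gives no protection: the larger $m$ is, the smoother the perturbation (19). The theorem also holds for the subspace spanned by $g_k,\dots,g_{k-m}$. The only change is that $Hz-w$ becomes $Hz$ in $\Psi_k$, which leaves (12) unchanged.

### 4.3 Analytic and constant majorants

For $m=1$, the majorant (19) is only Lipschitz. We now show that this is not the reason why 3MG fails.

**Theorem 2** *Let $N\ge3$, and let $F$ be $\mathcal C^3$ with Lipschitz gradient. Let $x^*$ be a strict saddle point of even index that satisfies (7), with $\lambda_0>0$.*

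*(i) There is a bounded, uniformly SPD, real analytic majorant for which $x^*$ attracts 3MG.*

*(ii) The majorant can be taken constant if*

$$0<\sum_{j=1}^{n}\frac{\lambda_0}{\lambda_j}<\frac{N-2}2. \tag{20}$$

*Proof.* We apply Proposition 1 with $m=1$ and $T=1$. We take $\nu$ large, so that Lemma 1(ii) applies. The normalized eigenvalues $\lambda_j$ are then of order $1/\nu$, and their ratios do not depend on $\nu$.

We first record which vectors $\ell$ can occur in (10). Let $\ell\in e_0^\perp$ satisfy $\langle\ell,v\rangle<1$, and put $\vartheta=1/(1-\langle\ell,v\rangle)$. Choose a symmetric $E$ with

$$Ee_0=e_0,\qquad Ev=v+\vartheta\|v\|^2\ell.$$

Then $\langle v,Ev\rangle=\vartheta\|v\|^2$, so (10) returns this $\ell$. After adding a large multiple of the projector onto $V^\perp$, we also have

$$E\succeq\min(1,\vartheta/2)\,I. \tag{21}$$

Next, define

$$\Delta(\zeta)=\prod_{j=1}^n(\zeta-\mu_j),\qquad \Gamma(\zeta)=\Delta(\zeta)\sum_{j=1}^n\frac{\lambda_j\langle v,e_j\rangle\langle\ell,e_j\rangle}{\zeta-\mu_j}.$$

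By Lagrange interpolation, $\ell\mapsto\Gamma$ is a bijection from $e_0^\perp$ onto the polynomials of degree at most $n-1$. Moreover $\Gamma(1)=\Delta(1)\langle\ell,v\rangle$. Since the index is even, $\Delta(1)=\prod_{j\ge1}\lambda_j>0$.

(i) Take $h=0$. The characteristic polynomial of (12) is then $\Delta-\Gamma$. Choose $\ell$ so that it equals $(\zeta-1+3\lambda_0)^n$. For large $\nu$ we have $0<1-3\lambda_0<r^2$, so all solutions are $o(\rho^k)$. Evaluation at $\zeta=1$ gives

$$\vartheta=\prod_{j=1}^n\frac{\lambda_j}{3\lambda_0}>0,$$

which does not depend on $\nu$. By (21), $E\succ(B/\nu)I$ for large $\nu$. With $c$ given by (10) and $\delta$ small,

$$A(x)=E+\delta\sin(u/\delta)\big(e_0c^\top+ce_0^\top\big)$$

is a majorant satisfying (11).

(ii) Take $\ell\perp v$ and $h=(1-r^2)\ell$. Then $c=0$ and $\vartheta=1$. For $\nu>2B$, the constant matrix $A=E$ is a majorant satisfying (11). Since $(1-r^2)L_0=-r/\lambda_0$ and $L_1=-rL_0$, the recursion (12) becomes

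$$\xi_{k+1}=M\xi_k-\lambda_0^{-1}\big\langle\ell,\ H\big((2r-1)\xi_k-r^2\xi_{k-1}\big)\big\rangle v.$$

Its characteristic polynomial is $\zeta^{n-1}Q(\zeta)$, where

$$Q(\zeta)=\zeta\Delta(\zeta)+\lambda_0^{-1}\big((2r-1)\zeta-r^2\big)\Gamma(\zeta).$$

The only constraint on $\Gamma$ is $\Gamma(1)=0$. So $Q$ can be any monic polynomial of degree $n+1$ that agrees with $\zeta\Delta(\zeta)$ at $\zeta=1$ and at $\zeta=r^2/(2r-1)=1+\sigma$, where $\sigma=\lambda_0^2/(1-2\lambda_0)$. We look for

$$Q(\zeta)=(\zeta-1+a)^2(\zeta-1+b\lambda_0)^{n-1},\qquad a,b>0.$$

The condition at $1$ reads $a^2(b\lambda_0)^{n-1}=\prod_{j\ge1}\lambda_j$. It defines $a$ as a continuous function of $b$, of order $\nu^{-1/2}$. The condition at $1+\sigma$ then reads

$$\Big(1+\frac\sigma a\Big)^2\Big(1+\frac{\sigma}{b\lambda_0}\Big)^{n-1}=(1+\sigma)\prod_{j=1}^n\Big(1+\frac\sigma{\lambda_j}\Big).$$

Take logarithms and multiply by $\lambda_0/\sigma$. As $\nu\to\infty$, locally uniformly in $b>0$, the equation becomes

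$$\frac{n-1}b=\sum_{j=1}^n\frac{\lambda_0}{\lambda_j}+o(1).$$

By (20) and the intermediate value theorem, it has solutions $b$ that converge to a limit greater than $2$. For large $\nu$, both roots $1-a$ and $1-b\lambda_0$ then lie in $]0,r^2[$. Proposition 1 concludes. □

Conditions (7) and (20) are open. They can be met for every $N\ge4$ and every even index between $2$ and $N-2$: take the other positive eigenvalues larger than $2\lambda_0$, and the negative ones large in modulus. Part (ii) shows that the adaptive coefficients of 3MG can create the attraction with no variation of the metric at all.

### 4.4 Robust attraction with several blocks

In Theorems 1 and 2, the majorant is built for the saddle point, and the open set we exhibit lies in a thin cusp. Block alternation removes both limitations.

**Theorem 3** *Let $N\ge6$ and $\kappa>1$. There exist a partition into blocks $\mathcal J_1,\mathcal J_2,\mathcal J_3$, an invertible symmetric matrix $H_0$ of index one whose diagonal blocks $H_0^{(\mathcal J_i)}$ have their spectra in $[1,\kappa]$, a nonempty open cone $\mathcal K$, and $\varepsilon>0$, with the following property.*

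*Let $F$ be any $\mathcal C^2$ function with a critical point $x^*$, and take any majorant continuous at $x^*$, such that*

$$\|\nabla^2F(x^*)-H_0\|\le\varepsilon,\qquad \|A^{(\mathcal J_i)}(x^*)-H_0^{(\mathcal J_i)}\|\le\varepsilon\quad(i=1,2,3).$$

*Run B2MS with memory one, repeating the symmetric sweep $\mathcal J_1,\mathcal J_2,\mathcal J_3,\mathcal J_2$. Then $x_k\to x^*$ linearly for every $x_0\in x^*+\mathcal K$ close enough to $x^*$.*

*Proof.* Let $x^*=0$. It suffices to treat $N=6$. Further variables can be put in $\mathcal J_3$, uncoupled and with identity Hessian, where they only add zero eigenvalues to the Jacobian computed below.

The three blocks of variables are $(a,z)$, $(c_1,c_2,y)$ and $(b)$. Set $\tau=(1-1/\kappa)/2$, and define $\omega>0$ by $\kappa\omega^2=1/4-\tau^2/8$. Let $H_0$ be the Hessian of

$$\begin{aligned}q={}&\tfrac12\big(a^2+b^2+c_1^2+\kappa c_2^2\big)-\tfrac12(a-b)c_1-\kappa\omega\,bc_2-\tfrac{1+\tau}4\,ab\\&+\tfrac12\big(y^2+z^2\big)-\sqrt2\,yz.\end{aligned} \tag{22}$$

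Minimization in $c$ gives

$$c=\big((a-b)/2,\ \omega b\big). \tag{23}$$

The first line of (22) then reduces to the positive definite form $\frac38a^2-\frac\tau4ab+(\frac14+\frac{\tau^2}{16})b^2$. The Hessian of the second line has eigenvalues $1\pm\sqrt2$. So $H_0$ is invertible with index one.

**Step 1: an invariant ray.** Take first $F=q$ and $A^{(\mathcal J_i)}=H_0^{(\mathcal J_i)}$. By (4), the steps in $\mathcal J_1$ and $\mathcal J_3$ equal $-g_k$. One sweep therefore defines a map $\Phi$, homogeneous of degree one, on pairs $Y=(x,s)$, where $s$ is the last step in $\mathcal J_2$.

Consider the invariant subspace $\mathcal T$ on which $y$, $z$ and the $y$-component of $s$ vanish. On $\mathcal T$, an update of $\mathcal J_2$ enforces (23) whenever the gradient and the memory are independent. Starting from (23), a sweep then acts by

$$a^+=\frac{a+\tau b}4,\qquad b^+=\Big(\frac12-\frac{\tau^2}8\Big)b+\frac\tau4\,a^+. \tag{24}$$

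This linear map has the eigenvalue $1/2$, with eigenvector $(a,b)=(\tau,1)$. Its other eigenvalue is $1/4-\tau^2/16$.

Along this eigenvector, the two visits to $\mathcal J_2$ have the following gradients and steps in the $c$-plane:

$$\begin{aligned}g'&=(\tau/4,\ 0),& s'&=(-\tau/4,\ 0)=-g',\\ g''&=(-1/4,\ \kappa\omega/2),\qquad& s''&=(1/4,\ -\omega/2)=-g''/\kappa-2s'.\end{aligned} \tag{25}$$

The memories at these visits are $2s''$ and $s'$, and each is independent of the corresponding gradient. Let $\bar Y=(\bar x,2s'')\in\mathcal T$, where $\bar x$ is given by $(a,b)=(\tau,1)$ and (23). Then $\Phi(\bar Y)=\bar Y/2$, and $\Phi$ is smooth near $\bar Y$.

**Step 2: stability of the ray.** On $\mathcal T$, near $\bar Y$, the map $\Phi$ is linear and independent of $s$, and its values satisfy (23). Its nonzero eigenvalues there are thus those of (24).

Modulo $\mathcal T$, the Jacobian is obtained by freezing the coefficients in (25), since their variations multiply vectors of the $c$-plane. Start from a value $y$.

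- The update of $\mathcal J_1$ sets $z=\sqrt2\,y$.
- At the first visit to $\mathcal J_2$, the $y$-component of the gradient is $-y$. The step is $y$, and the variable becomes $2y$.
- At the second visit, that component of the gradient is zero. By (25) the step is $-2y$, and the variable becomes $0$.

The Jacobian modulo $\mathcal T$ is therefore nilpotent. So $1/2$ is a simple and strictly dominant eigenvalue of $D\Phi(\bar Y)$. The map induced by $\Phi$ on rays, in the chart $b=1$, has the fixed point $\bar Y$, with a Jacobian of spectral radius less than one.

**Step 3: perturbation and initialization.** Now take $F$ and a majorant as in the statement. In $\mathcal J_1$ and $\mathcal J_3$, (4) gives $s_k=-g_k+O(\|A_k-I\|)\|g_k\|$, whatever the memory. In $\mathcal J_2$, the step depends continuously on the data, because the two directions are independent.

Fix $\delta>0$, and let $Y/b$ lie in a small neighborhood of $\bar Y$. If $\varepsilon$ and $b>0$ are small enough, one sweep differs from $\Phi(Y)$ by at most $\delta b$. By Lemma 2, $Y/b$ stays in that neighborhood if it starts close enough to $\bar Y$. Each sweep then multiplies $b$ by a factor in $]1/4,3/4[$, so $x_k\to0$ linearly.

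Finally, the very first visit to $\mathcal J_2$ has no memory. Since $s'=-g'$ in (25), this does not change the sweep issued from $\bar x$. By continuity, if $x_0$ is small and lies in a narrow open cone $\mathcal K$ around $\bar x$, the first sweep brings $Y/b$ as close to $\bar Y$ as required. □

For an explicit example, take $F=q+y^2z^2$ with $q$ as in (22). This quartic is coercive, and its only critical points are the origin and two global minimizers. It is a strongly convex quadratic in each block, so its diagonal Hessian blocks give equality in (2). B2MS then minimizes $F$ exactly over each search subspace. It still converges to the saddle point from all nearby points of an open cone, even though the blocks there are conditioned as close to perfectly as we wish.

## 5 Conclusion

The convergence theorems for 3MG and B2MS [4,6] cannot be upgraded to almost sure avoidance of strict saddle points by random initialization alone. Memory acts as a feedback. For every intermediate subspace dimension, this feedback can stabilize any generic saddle point. With blocks, it stabilizes a saddle point on an open set of problems.

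Two questions remain open for a single block. We do not know whether attraction can persist under all small perturbations of the majorant, as it does in Theorem 3. We also do not know whether an analytic majorant can make every generic saddle point of odd index attract 3MG.
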